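# Bounded lower subdifferentiability of smooth quasiconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quadratic function which is quasiconvex on a convex body of $\mathbb R^n$ is boundedly lower subdifferentiable there; equivalently, it has a Lipschitzian quasiconvex extension to $\mathbb R^n$. We ask on which bodies this is true of all quasiconvex functions with Hölder smoothness of order $p$. For $1<p\le 3$, they are exactly the bodies whose modulus of convexity is of power type $p$. For $p>3$, the same characterization holds among the bodies whose boundary is smooth of order $p$; without that assumption it fails, already for a cubic polynomial.

In the cases where the characterization holds, we also determine which concave moduli of continuity can be guaranteed for the extensions. On a body with $C^\infty$ boundary, all $C^\infty$ quasiconvex functions are boundedly lower subdifferentiable if and only if no line has contact of infinite order with the boundary.

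**AMS Subject classification:** 26B25, 52A20, 90C26.

**Keywords:** Quasiconvexity, lower subdifferentiability, uniformly convex sets, Lipschitzian extensions.

## 1 Introduction

Plastria [8] proposed lower subgradients as a substitute for subgradients in cutting plane methods. His algorithm needs them to be bounded, and this requirement has a geometric meaning: a function on a convex set is boundedly lower subdifferentiable (b.l.s.d.) exactly when it is the restriction of a Lipschitzian quasiconvex function defined on the whole space [8,6].

Martínez-Legaz and Romano-Rodríguez [7, th.2.4] characterized the b.l.s.d. quadratic functions. By their theorem, every quadratic function which is quasiconvex on a convex body is b.l.s.d. on it. At the other extreme, De Bernardi and Veselý [5, th.5.3] proved that every convex body of dimension at least two carries a Lipschitzian quasiconvex function with no Lipschitzian quasiconvex extension. They had shown earlier that uniformly continuous quasiconvex functions on uniformly convex sets have uniformly continuous quasiconvex extensions [4].

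The shape of the body plays no role in either of the two statements on Lipschitzian extensions. The proof in [7] projects the body onto the tangent hyperplanes of the level sets, and uses the good behaviour of a quadratic function at the projected points, which may lie outside the body. A general smooth function offers no such control. This suggests a question which seems not to have been considered: *on which convex bodies is every smooth quasiconvex function b.l.s.d.?*

The answer is an exact balance between the smoothness of the function and the curvature of the body. Let $1<p\le3$, or let $p>3$ and the boundary of $K$ be smooth of order $p$. We prove that all quasiconvex functions on $K$ with smoothness of order $p$ are b.l.s.d. if and only if $K$ is $p$-uniformly convex. This is the linear case of a theorem on arbitrary concave moduli of continuity. The number 3 cannot be improved. On the class of all $q$-uniformly convex bodies of dimension at least two ($q\geq 2$), the best Hölder exponent that can be guaranteed for a quasiconvex extension is
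$$\min\{1,\ p/q,\ 3/q\}.$$

We use the following notation. The Euclidean scalar product and norm are $x^Ty$ and $\|x\|$, and $\mathcal B(z;R)$ is the closed ball with center $z$ and radius $R$. Throughout, $K\subset\mathbb R^n$ is a *convex body*, that is, a compact convex set with nonempty interior, and $D$ is its diameter. The letters $c,C$ denote positive constants which may change from line to line.

**Definition 1.1** [8] *A vector $x^*$ is a* lower subgradient *of $f:K\to\mathbb R$ at $x$ if*
$$f(y)\ge f(x)+x^{*T}(y-x)\quad\text{whenever } y\in K \text{ and } f(y)<f(x).$$
*The function $f$ is* b.l.s.d. with bound $N$ *if it has a lower subgradient of norm at most $N$ at each point of $K$.*

For $x,y\in K$, put $d_K(x)=\operatorname{dist}(x,\partial K)$ and $\delta(x,y)=d_K\big(\frac{x+y}2\big)$. Since $d_K$ is concave and nonnegative on $K$,
$$2\min\{s,1-s\}\,\delta(x,y)\le d_K(x+s(y-x))\le 2\delta(x,y)\qquad(0\le s\le1).\tag{1}$$

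A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes only at $0$. Such a function is subadditive, and $\omega(h)/h$ is nonincreasing. We call $F$ *$\omega$-continuous with constant $N$* if $|F(x)-F(y)|\le N\omega(\|x-y\|)$ for all $x,y$.

**Definition 1.2** *The body $K$ satisfies* condition $U(p,\omega)$ *if, for some $C$,*
$$\|x-y\|^p\le C\,\omega(\delta(x,y))\quad\text{for all }x,y\in K .$$
*It is* $p$-uniformly convex *if this holds with $\omega(h)=h$.*

The latter property says that the modulus of convexity of $K$ (see [2]) is of power type $p$.

**Definition 1.3** *Let $p>1$ and let $m$ be the largest integer smaller than $p$. The class $\mathrm{Lip}(p,K)$ consists of the continuous functions on $K$ which are $m$ times differentiable on $\operatorname{int}K$, with bounded derivatives, and whose $m$-th derivative is Hölder continuous with exponent $p-m$. The least common bound for the function, these derivatives and the Hölder constant is $\|f\|_p$. The intersection of all these classes is $\mathrm{Lip}(\infty,K)$.*

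Thus $\mathrm{Lip}(2,K)$ is $C^{1,1}$, $\mathrm{Lip}(3,K)$ is $C^{2,1}$ and $\mathrm{Lip}(\infty,K)$ is $C^\infty$. The classes decrease as $p$ grows. If $\|f\|_p\le1$, then $f$ differs on $K$ from its Taylor polynomial of degree $m$ at $x$ by at most $\|\cdot-x\|^p$. We say that $\partial K$ is *smooth of order $p$* if $K=\{\varphi\le0\}$, where $\varphi:\mathbb R^n\to\mathbb R$ is of class $\mathrm{Lip}(p)$ on every ball and $\nabla\varphi\neq0$ wherever $\varphi=0$.

Section 2 gives sufficient conditions for the existence of extensions. Section 3 shows that condition $U(p,\omega)$ is always necessary. Section 4 contains the resulting characterizations and the sharpness of the number 3.

## 2 Smooth b.l.s.d. functions

We begin with a classical fact (see [1]).

**Lemma 2.1** *Let $F$ be continuous and quasiconvex on a convex set $E$, and differentiable at $x\in\operatorname{int}E$ with $\nabla F(x)\ne0$. Then $F(z)\ge F(x)$ for every $z\in E$ such that $\nabla F(x)^T(z-x)\ge0$.*

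**Proof:** Suppose that $F(z)<F(x)$. Moving $z$ slightly towards a point $x+\varepsilon\nabla F(x)\in E$, we may assume that $\nabla F(x)^T(z-x)>0$. Then $F>F(x)$ somewhere on $[x,z]$, which contradicts quasiconvexity. □

We call $x$ a *regular point* of $f$ if $x\in\operatorname{int}K$ and $\nabla f(x)\neq0$, and then we write $\nu_x=\nabla f(x)/\|\nabla f(x)\|$. For $\omega(h)=h$, the next lemma is essentially contained in [8,6].

**Lemma 2.2** *Let $f\in\mathrm{Lip}(p,K)$ be quasiconvex, let $\omega$ be a modulus and let $N>0$. The following statements are equivalent:*

1. *$f(x)-f(y)\le N\omega(\nu_x^T(x-y))$ for every regular point $x$ and every $y\in K$ with $f(y)<f(x)$,*
2. *$f$ has a quasiconvex extension to $\mathbb R^n$ which is $\omega$-continuous with constant $N$.*

*If $\omega(h)=h$, they are also equivalent to*

3. *$f$ is b.l.s.d. with bound $N$.*

**Proof:** 2.⇒1. Let $F$ be the extension and let $h=\nu_x^T(x-y)$. By Lemma 2.1, $h>0$ and $F(y+h\nu_x)\ge f(x)$. Hence $f(x)-f(y)\le F(y+h\nu_x)-F(y)\le N\omega(h)$.

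1.⇒2. Let $F$ be the supremum of the constant $\min_K f$ and the functions
$$y\mapsto f(x)-N\omega\big(\max\{0,\nu_x^T(x-y)\}\big),\qquad x\text{ regular}.$$
All of them are quasiconvex, $\omega$-continuous with constant $N$ and bounded above by $\max_Kf$. So $F$ has the same properties, and $F\le f$ on $K$ by 1.

Let $y\in\operatorname{int}K$ and $\min_Kf<\lambda<f(y)$. By the mean value theorem, the open segment from a minimum point of $f$ to $y$ contains a point $x$ with $f(x)>\lambda$ and $\nabla f(x)^T(y-x)>0$. This point is regular and gives $F(y)>\lambda$. Therefore $F=f$ on $\operatorname{int}K$ and, by continuity, on $K$.

Now let $\omega(h)=h$. If 3. holds, choose at each $x\in K$ a lower subgradient $x^*$ of norm at most $N$. Then $\sup_{x\in K}\min\{f(x),f(x)+x^{*T}(\cdot-x)\}$ is an extension as in 2.

Conversely, let $F$ be as in 2. and let $x\in K$. The open convex set $\{F<f(x)\}$ lies in a halfspace $\{y\mid\nu^T(y-x)<0\}$ with $\|\nu\|=1$. The argument for 2.⇒1. shows that $N\nu$ is a lower subgradient at $x$. □

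In Lemmas 2.3, 2.4 and 2.6, $f$ is quasiconvex on $K$ with $\|f\|_p\le1$, $x$ is a regular point, $y\in K$ satisfies $f(y)<f(x)$, and
$$\Delta=f(x)-f(y),\qquad h=\nu_x^T(x-y),\qquad r=\|x-y\|,\qquad\delta=\delta(x,y).$$
We have $0<h\le r$, $\Delta\le r$ and $\delta>0$. The constants depend only on $K$ and $p$.

The first estimate uses the projection argument of [7, th.2.4], on the part of the chord whose projection stays in $K$.

**Lemma 2.3** *If $h\le\delta$, then $\Delta\le C(h+r^ph/\delta)$.*

**Proof:** Let $\phi(s)=f(x)-f(x+s(y-x))$, which is nonnegative on $[0,1]$, and let $s_0=1-h/(2\delta)\ge\frac12$. For $0\le s\le s_0$ we have $sh\le2\delta\min\{s,1-s\}$. By (1), the point $x+s(y-x)+sh\nu_x$ belongs to $K$. It lies on the tangent hyperplane at $x$, so Lemma 2.1 gives
$$0\le\phi(s)\le sh\qquad(0\le s\le s_0).$$

The Taylor polynomial $T$ of $\phi$ at $0$ of degree $m$ satisfies $|\phi-T|\le r^p$ and $|\phi'-T'|\le r^p$ on $[0,1]$. Thus $|T|\le h+r^p$ on $[0,\frac12]$. All norms on the polynomials of degree at most $m$ are equivalent, so $|\phi'|\le C(h+r^p)$ on $[0,1]$. Consequently,
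$$\Delta=\phi(1)\le h+C(h+r^p)\frac h{2\delta}\le C\Big(h+\frac{r^ph}{\delta}\Big).\qquad\square$$

It remains to treat the chords with $\delta<h$. For $p\le3$ this needs no information about the boundary.

**Lemma 2.4** *If $p\le3$, then $\Delta\le C(h+r^p)$.*

**Proof:** For $p\le2$, Taylor's formula gives $\Delta\le h+r^p$. Let $2<p\le3$ and let $A$ be the Hessian of $f$ at $x$. Write $y-x=w-h\nu_x$ with $w^T\nu_x=0$. By Lemma 2.1, $w^TAw\ge0$, whence $(y-x)^TA(y-x)\ge-3rh$. Taylor's formula now gives $\Delta\le(1+\frac32D)h+r^p$. □

**Remark.** For a quadratic function there is no Taylor remainder, and this proof gives $\Delta\le Ch$ on every body. Together with Lemma 2.2, this recovers the case of convex bodies in [7, th.2.4].

For larger $p$ we shall use a rescaling argument, based on the following property of polynomials. Let $\Pi=\{(s,t)\in\mathbb R^2\mid t\ge0\}$.

**Lemma 2.5** *Let $i>j\ge1$ be integers and let $\kappa\ge0$. No nonzero polynomial $G$ which is quasiconcave on $\Pi$ satisfies $G(s,0)\equiv\kappa s^i$ and $G(0,t)\equiv\pm\kappa t^j$.*

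**Proof:** Suppose that $G$ is such a polynomial, and first let $\kappa=0$. The convex hull of the $s$-axis and the positive $t$-axis is $\Pi$, so $G\ge0$ on $\Pi$. Being a nonzero polynomial, $G$ is positive at some point of each of the two open quadrants of $\Pi$. It is then positive where the segment joining these points meets the $t$-axis, a contradiction.

Let $\kappa>0$. Give $s$ the weight $j$ and $t$ the weight $i$. The components of $G$ of highest and of lowest weight are limits of functions $\lambda^{-w}G(\lambda^js,\lambda^it)$, as $\lambda\to\infty$ and $\lambda\to0^+$ respectively. Hence they are quasiconcave on $\Pi$. A component of weight different from $ij$ vanishes on both axes. By the first case, all the monomials of $G$ therefore have weight $ij$.

No monomial $st^b$ has this weight, because $i$ does not divide $j$. Thus $\nabla G(0,1)=(0,\pm j\kappa)\neq0$, and Lemma 2.1, applied to $-G$, gives $G(s,1)\le G(0,1)$ for all $s$. But $G(s,1)$ has leading term $\kappa s^i$, which is again a contradiction. □

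**Lemma 2.6** *For every $p>1$ one has $\Delta\le C\big(h+r^p+\operatorname{dist}(2x-y,K)\big)$.*

**Proof:** Put $\zeta=\operatorname{dist}(2x-y,K)\le r$. If the statement is false, there is a sequence of triples $(f,x,y)$ along which
$$\Delta/(h+r^p+\zeta)\to\infty .$$
We omit the index, pass freely to subsequences and discard finitely many terms when necessary. Since $\Delta\le r$, we have $r\to0$.

*Reduction to the plane.* Fix a ball $\mathcal B(z_0;2\rho)\subset K$. One of the two points $z=z_0\pm\rho\nu_x$ satisfies $|\nu_x^T(z-x)|\ge\rho$, and $\mathcal B(z;\rho)\subset K$. If $\nu_x^T(z-x)\ge\rho$, the segment $[y,z]$ meets the tangent hyperplane at $x$ within distance $Dh/\rho$ of $y$. Lemma 2.1 then gives $\Delta\le Dh/\rho$, which is excluded. So $\nu_x^T(z-x)\le-\rho$.

The function
$$g(s,t)=f(x)-f\big(x+s(y-x)+t(z-x)\big)$$
is quasiconcave on the convex set $\Omega$ of those $(s,t)$ for which the argument of $f$ lies in $K$. This set contains $(0,0)$, $(1,0)$ and $(0,1)$.

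For $\theta=\zeta/(\zeta+\rho)\le\frac12$, the point $(1-\theta)(2x-y)+\theta z$ is a convex combination of the point of $K$ nearest to $2x-y$ and a point of $\mathcal B(z;\rho)$. Hence $\Omega$ contains $(1-\theta)(-1,\zeta/\rho)$, and so also $\frac12(-1,\zeta/\rho)$. With $\eta=(h+\zeta)/\rho$, it follows that
$$\{(s,t)\mid |s|\le\tfrac14,\ \eta|s|\le t\le\tfrac14\}\subset\Omega,\qquad \eta/\Delta\to0.\tag{2}$$

Let $P=\sum_{1\le a+b\le m}c_{ab}s^at^b$ be the Taylor polynomial of $g$ at the origin. We have $c_{10}=\|\nabla f(x)\|h$ and $c_{01}\ge\|\nabla f(x)\|\rho$. Therefore
$$0<c_{10}\le\eta\,c_{01},\qquad|c_{0b}|\le C,\qquad|g-P|\le(r|s|+D|t|)^p\ \text{ on }\Omega.\tag{3}$$

*Choice of the scales.* The functions
$$A(u)=\max_a|c_{a0}|u^a,\qquad B(v)=\max_b|c_{0b}|v^b$$
are increasing homeomorphisms of $(0,\infty)$. Define $v(u)$ by $B(v(u))=A(u)$. From $\Delta=g(1,0)\le mA(1)+r^p$ we obtain
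$$A(u)\ge\Delta u^m/(2m)\qquad(0<u\le1).\tag{4}$$
Since $B(v)\le Cv$ for $v\le1$, and $\Delta\to0$, this gives $v(1)\ge c_0\Delta$ with a fixed $c_0>0$. On the other hand, $v(u)/u=c_{10}/c_{01}\le\eta$ for small $u$. So there is an interval in $(0,1]$ along which $v(u)/u$ passes from $\eta$, at the left end, to $c_0\Delta$, at the right end, while staying between these values.

This interval splits into at most $2m$ subintervals, on each of which
$$A(u)=|c_{i0}|u^i,\qquad B(v(u))=|c_{0j}|v(u)^j$$
for some $i,j$ that do not depend on $u$. Across one of them, say $[u',u'']$, the quotient $v(u)/u$ is multiplied by at least $(c_0\Delta/\eta)^{1/(2m)}$, which tends to infinity. On $[u',u'']$ this quotient is proportional to $u^{i/j-1}$. Hence $i>j$ and $u''/u'\to\infty$. We may assume that $i$ and $j$ are constant along the sequence.

Now take $u=\sqrt{u'u''}$, $v=v(u)$ and $\mu=A(u)=B(v)$. Then
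$$u\to0,\qquad v\le c_0ru,\qquad\eta u/v\to0.\tag{5}$$
For $a\ne i$ we have $|c_{a0}|u^a=o(\mu)$, as one sees by comparing this monomial with the dominant one at $u'$ if $a<i$, and at $u''$ if $a>i$. Comparing at $v(u')$ and $v(u'')$, we get in the same way $|c_{0b}|v^b=o(\mu)$ for $b\neq j$.

*Passage to the limit.* Let $M=\max_{a,b}|c_{ab}|u^av^b\ge\mu$. We may assume that $P(us,vt)/M$ converges to a nonzero polynomial $G(s,t)$, and that $\mu/M\to\kappa\geq0$. Then $G(s,0)=\pm\kappa s^i$ and $G(0,t)=\pm\kappa t^j$.

Fix $(s,t)$ with $t>0$, or with $t=0$ and $s\ge0$. By (2) and (5), the point $(us,vt)$ eventually belongs to $\Omega$. By (3), (4) and (5), the difference $g-P$ at this point is
$$O(r^pu^p)=o(\Delta u^m)=o(M).$$
Hence $g(us,vt)/M\to G(s,t)$. It follows that $G$ is quasiconcave on the interior of $\Pi$ and, by continuity, on $\Pi$. Since $g(s,0)\ge0$ for $0\le s\le1$, we have $G(s,0)=\kappa s^i$. This contradicts Lemma 2.5. □

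**Theorem 2.7** *Let $1<p<\infty$, and assume that $p\le3$ or that $\partial K$ is smooth of order $p$. If $K$ satisfies $U(p,\omega)$, then every quasiconvex $f\in\mathrm{Lip}(p,K)$ has a quasiconvex extension to $\mathbb R^n$ which is $\omega$-continuous with constant $C\|f\|_p$. Here $C$ depends only on $K$, $p$ and $\omega$.*

**Proof:** We may assume that $\|f\|_p\le1$. By Lemma 2.2, it suffices to show that $\Delta\le C\omega(h)$. Note that $h\le D\omega(h)/\omega(D)$.

If $h\le\delta$, then $r^ph/\delta\le Ch\,\omega(\delta)/\delta\le C\omega(h)$, and Lemma 2.3 applies.

If $\delta<h$, then $r^p\le C\omega(h)$, so it is enough to prove that $\Delta\le C(h+r^p)$. For $p\le3$ this is Lemma 2.4. Otherwise, let $\varphi$ define the boundary. Since $\nabla\varphi\ne0$ on $\partial K=\{\varphi=0\}$, we have
$$c\operatorname{dist}(\cdot,\partial K)\le|\varphi|\le C\operatorname{dist}(\cdot,\partial K)\tag{6}$$
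on a ball containing $2K-K$. By (1), $|\varphi|\le C\delta$ on $[x,y]$. On $[-1,1]$, the function $s\mapsto\varphi(x+s(y-x))$ differs by at most $Cr^p$ from a polynomial of degree at most $m$. The equivalence of norms gives $|\varphi(2x-y)|\le C(\delta+r^p)$. Hence $\operatorname{dist}(2x-y,K)\le C(h+r^p)$, and Lemma 2.6 concludes the proof. □

**Remark.** For $p=2$ the lower subgradients can be made explicit, as a cutting plane method requires. Suppose that $f$ is quasiconvex on $K$, that $\|\nabla f\|\le L$, that $\nabla f$ has Lipschitz constant $M$, and that $\|x-y\|^2\le8R\,\delta(x,y)$ on $K$. The last condition holds for a ball of radius $R$. Then
$$(L+4MR)\,\frac{\nabla f(x)}{\|\nabla f(x)\|}$$
is a lower subgradient at every regular point. Indeed, if $\delta<h$, then $\Delta\le Lh+Mr^2/2$. If $h\le\delta$, then in the proof of Lemma 2.3 we have $\phi(s_0)\le Ls_0h$ and $\phi'\le Lh+Mr^2$, whence $\Delta\le Lh+Mr^2h/(2\delta)$. In both cases $\Delta\le(L+4MR)h$.

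## 3 Smooth functions which are not b.l.s.d.

The obstruction to extension is a level set whose tangent hyperplane, after leaving $K$, passes very close to a much lower level set. This obstruction, and the idea of repeating it at a sequence of scales, come from [5, th.5.3], where the functions are only Lipschitzian. To obtain smooth functions of the right size, we build them from log-concave pieces.

**Lemma 3.1** *Let $m\ge1$. For $0<\varepsilon\le\frac14$ there are $C^\infty$ log-concave functions $G=G_\varepsilon:\Pi\to[0,1]$ such that*

1. *$G=0$ for $s\le0$ and $G=1$ for $s\ge2$,*
2. *the derivatives of $G$ of order at most $m+1$ are bounded on $\Pi$, uniformly in $\varepsilon$,*
3. *at the points $(\varepsilon,t)$ with $0\le t\le2\varepsilon^2$, one has $0<G\le\frac12$, $G_t>0$ and $0\le G_s\le(3m+8)\varepsilon\,G_t$.*

**Proof:** Let $\psi$ be a $C^\infty$ nonincreasing function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $0<\varepsilon\le1$, put $\alpha_\varepsilon(s)=0$ if $s\le0$, and
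$$\alpha_\varepsilon(s)=\exp\Big(-\int_s^\infty\psi(\sigma)\Big(\frac{m+1}\sigma+\frac\varepsilon{\sigma^2}\Big)d\sigma\Big)\qquad(s>0).$$
This function is $C^\infty$, nondecreasing and log-concave, and it equals $1$ for $s\ge2$. On $(0,1]$ it is $c_\varepsilon s^{m+1}\exp(-\varepsilon/s)$, with $0<c_\varepsilon\le3$. Its $j$-th derivative there is $c_\varepsilon s^{m+1-j}P_j(\varepsilon/s)\exp(-\varepsilon/s)$, where $P_j$ is a polynomial independent of $\varepsilon$. So its derivatives of order at most $m+1$ are bounded on $\mathbb R$, uniformly in $\varepsilon$.

Let
$$\beta(u)=\int_0^u\psi(2\sigma)\,d\sigma\Big/\int_0^1\psi(2\sigma)\,d\sigma .$$
This function is concave, linear on $[0,\frac12]$, equal to $1$ for $u\ge1$, and satisfies $\beta(u)\le2u$ for $u\ge 0$. Define
$$G(s,t)=\alpha_\varepsilon(s)\,\beta(t+s^2).$$
The second factor is $1$ for $s\ge1$, so 1. and 2. hold.

For $s>0$, the Hessian of $\log G$ is the quadratic form
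$$\big[(\log\alpha_\varepsilon)''(s)+2(\log\beta)'(t+s^2)\big]\xi_1^2+(\log\beta)''(t+s^2)\,(2s\xi_1+\xi_2)^2 .$$
The last term is nonpositive. For $s\ge1$, the bracket equals $(\log\alpha_\varepsilon)''(s)\le0$. For $s<1$, it is at most $-(m+1)/s^2+2/s^2\le0$, because $(\log\beta)'(u)\le1/u$. Thus $G$ is log-concave.

At the points in 3. we have $0<G\le6\varepsilon^2\le\frac12$, $G_t>0$ and
$$0\le\frac{G_s}{G_t}=\frac{m+2}{\varepsilon}(t+\varepsilon^2)+2\varepsilon\le(3m+8)\varepsilon.\qquad\square$$

**Lemma 3.2** *For each $p>1$ there is a constant $C_p\ge1$ with the following property. Let $x_1,x_2,z\in K$ and $\theta>0$ satisfy*
$$r=\|x_1-x_2\|\le1,\qquad\delta(x_1,x_2)\le\theta\le r/C_p,$$
*and let $R=r+\max_i\|x_i-z\|$. Then there is a quasiconcave function $g\in\mathrm{Lip}(\infty,K)$, with values in $[0,1]$, such that*

1. *$g=1$ on a neighbourhood of $z$ in $K$, and $g=0$ outside $\mathcal B(z;2R)$,*
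2. *$\|g\|_p\le C_pr^{-p}$,*
3. *for some regular point $w$ of $g$ and some $y\in K$,*
$$0<g(w)\le\tfrac12,\qquad g(y)=1,\qquad\nabla g(w)^T(y-w)\le C_p\theta\,\|\nabla g(w)\|.$$

**Proof:** Let $e=(x_2-x_1)/r$. Interchanging $x_1$ and $x_2$ if necessary, we may assume that $e^T\big(z-\frac{x_1+x_2}2\big)\ge0$. Put
$$y=x_2,\qquad a=\tfrac14(3x_1+x_2),\qquad\ell=r/16,\qquad\varepsilon=\theta/\ell .$$
We take $C_p$ so large that $(3m+8)\varepsilon\le\frac12$.

By (1), there is $b\in\partial K$ with $\|a-b\|\le2\theta\le\ell$. Let $\nu$ be the inner unit normal of a supporting hyperplane at $b$, and define
$$s(\xi)=e^T(\xi-b)/\ell,\qquad t(\xi)=\nu^T(\xi-b)/\ell .$$
We have $t\ge0$ on $K$ and $t(a)\le2\varepsilon$, whence $t(y)\le8\varepsilon$. Also $s(a)\ge-1$, whence $s(z)\ge3$ and $s(y)\ge11$.

With $\alpha_1$ as in the preceding proof, the function $\chi(\xi)=\alpha_1(4-2\|\xi-z\|/R)$ is $C^\infty$ and log-concave. It equals $1$ on $\mathcal B(z;R)$ and vanishes outside $\mathcal B(z;2R)$. Let
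$$g(\xi)=\chi(\xi)\,G_\varepsilon(s(\xi),t(\xi)).$$
This function is log-concave on $K$, hence quasiconcave. It satisfies 1. and $g(y)=1$. Since $R\ge r$, its derivatives of order $j\le m+1$ are bounded by $Cr^{-j}$. The increment of its $m$-th derivative between two points at distance $d$ is therefore at most $Cr^{-m}\min\{2,d/r\}\le2Cr^{-p}d^{\,p-m}$. This proves 2.

The segment $[b,y]$ has length less than $r$ and lies in the interior of $\mathcal B(z;R)$. At its point with $s=\varepsilon$ we have $t\le\varepsilon^2$, because $t(y)\le\varepsilon s(y)$. The hyperplane $s=\varepsilon$ strictly separates $b$ from $y$, so it meets $\operatorname{int}K$. We can therefore choose $w\in\operatorname{int}K\cap\operatorname{int}\mathcal B(z;R)$ with
$$s(w)=\varepsilon,\qquad t(w)\le2\varepsilon^2,\qquad\|y-w\|\le r.$$
By Lemma 3.1, $0<g(w)\le\frac12$, and $\nabla g(w)$ is a positive multiple of $\nu+\sigma e$, where $0\le\sigma\le(3m+8)\varepsilon\le\frac12$. Finally, $\|\nu+\sigma e\|\ge\frac12$ and
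$$(\nu+\sigma e)^T(y-w)\le\ell\,t(y)+\sigma r\le8\theta+16(3m+8)\theta ,$$
which proves 3. □

The next theorem makes no assumption on the boundary.

**Theorem 3.3** *Let $\omega$ be a modulus. Assume that $1<p<\infty$ and $K$ does not satisfy $U(p,\omega)$, or that $p=\infty$ and $K$ satisfies $U(q,\omega)$ for no finite $q$. Then some quasiconvex $f\in\mathrm{Lip}(p,K)$ has no $\omega$-continuous quasiconvex extension to $\mathbb R^n$.*

**Proof:** For $k\ge1$, put $p_k=p$ if $p$ is finite and $p_k=k+1$ otherwise. Write $C_k$ for the constant $C_{p_k}$ of Lemma 3.2.

For each $k$ there are chords of positive length $r$ and midpoint depth $\delta$ for which $\omega(\delta)/r^{p_k}$ is arbitrarily small. Replacing a chord longer than $1/k$ by its central part of length $1/k$ does not change $\delta$, and multiplies this quotient by at most $(kD)^{p_k}$. Moreover, $\theta\le D\omega(\theta)/\omega(D)$ for $\theta\le D$. We can thus choose a chord of length $r_k\le1/k$ and midpoint depth $\delta_k$, and a number $\theta_k>0$, such that
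$$\delta_k\le\theta_k\le r_k/C_k,\qquad k\,2^kC_k^2\,\omega(\theta_k)\le r_k^{p_k}.\tag{7}$$

Along a subsequence, these chords converge to a point $z\in K$. Let $g_k,w_k,y_k,R_k$ be given by Lemma 3.2 for this $z$, so that $R_k\to0$ along the subsequence. By property 1. of that lemma, there is an infinite set $I$ of indices such that
$$k,l\in I,\quad k<l,\quad g_l(\xi)>0\quad\Longrightarrow\quad g_k(\xi)=1.\tag{8}$$

Define
$$\lambda_k=\frac{r_k^{p_k}}{2^kC_k},\qquad\Lambda_k=\sum_{l\in I,\ l<k}\lambda_l,\qquad g=\sum_{k\in I}\lambda_kg_k .$$
Since $\|\lambda_kg_k\|_{p_k}\le2^{-k}$, the series converges in $\mathrm{Lip}(q,K)$ for every finite $q$ with $1<q\le p$. By (8),
$$\{g\ge\Lambda_k+\tau\lambda_k\}=\{g_k\ge\tau\}\qquad(k\in I,\ 0<\tau\le1).$$
Any other upper level set of $g$ is $K$, the empty set, or the intersection of all these sets. Hence $f=-g$ is quasiconvex.

Near $w_k$ we have $0<g_k<1$, so that $g=\Lambda_k+\lambda_kg_k$ there. Also $g(y_k)\ge\Lambda_k+\lambda_k$. Thus $w_k$ is a regular point of $f$, and
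$$f(w_k)-f(y_k)\ge\lambda_k/2,\qquad\nu_{w_k}^T(w_k-y_k)\le C_k\theta_k .$$
If $f$ had an $\omega$-continuous quasiconvex extension with constant $N$, Lemma 2.2 and (7) would give
$$\lambda_k/2\le N\omega(C_k\theta_k)\le NC_k\,\omega(\theta_k)\le N\lambda_k/k\qquad(k\in I).$$
This is false for $k>2N$. □

## 4 Characterization of the domains

Theorems 2.7 and 3.3 together give the main result.

**Theorem 4.1** *Let $K\subset\mathbb R^n$ be a convex body, let $\omega$ be a modulus and let $1<p<\infty$. Assume that $p\le3$ or that $\partial K$ is smooth of order $p$. Then the following statements are equivalent:*

1. *every quasiconvex $f\in\mathrm{Lip}(p,K)$ has an $\omega$-continuous quasiconvex extension to $\mathbb R^n$,*
2. *$K$ satisfies $U(p,\omega)$.*

*In particular, every quasiconvex $f\in\mathrm{Lip}(p,K)$ is b.l.s.d. if and only if $K$ is $p$-uniformly convex. For $0<\gamma\le1$, all these functions have $\gamma$-Hölder quasiconvex extensions if and only if $K$ is $(p/\gamma)$-uniformly convex.*

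**Proof:** The equivalence follows from Theorems 2.7 and 3.3. For the last assertions, take $\omega(h)=h^\gamma$ and use Lemma 2.2. □

Let $B_q$ denote the unit ball of the $\ell_q$ norm in $\mathbb R^n$, where $n\ge2$ and $2\le q<\infty$. By Clarkson's inequality [3],
$$\Big\|\frac{x+y}2\Big\|_q^q+\Big\|\frac{x-y}2\Big\|_q^q\le1\qquad(x,y\in B_q),$$
so $B_q$ is $q$-uniformly convex. The chords with endpoints $(\pm r,(1-r^q)^{1/q},0,\dots,0)$ show that it is not $q'$-uniformly convex for any $q'<q$.

**Corollary 4.2** *Let $n\ge2$.*

1. *If $1<p<2$, every convex body $K$ carries a quasiconvex $f\in\mathrm{Lip}(p,K)$ which is not b.l.s.d.*
2. *For $p>1$ and $2\le q<\infty$, every quasiconvex $f\in\mathrm{Lip}(p,B_q)$ is b.l.s.d. if and only if $p\ge q$.*

**Proof:** 1. A largest ball contained in $K$ touches $\partial K$. The short chords of this ball near the contact point, parallel to its tangent hyperplane there, satisfy $\delta=O(r^2)$. So $K$ is not $p$-uniformly convex, and Theorem 3.3 applies.

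2. The function $\sum|x_i|^q-1$ shows that $\partial B_q$ is smooth of order $q$. If $p\ge q$, apply Theorem 4.1 with exponent $q$. If $p<q$, apply Theorem 3.3. □

For compact bodies in $\mathbb R^n$, the first part strengthens [5, th.5.3] from Lipschitzian functions to functions of class $C^{1,\alpha}$, for any $\alpha<1$. By the second part, applied to the Euclidean ball, one cannot take $\alpha=1$.

**Corollary 4.3** *Let $K=\{\varphi\le0\}$ be a convex body, where $\varphi\in C^\infty(\mathbb R^n)$ and $\nabla\varphi\ne0$ wherever $\varphi=0$. The following statements are equivalent:*

1. *every quasiconvex $f\in\mathrm{Lip}(\infty,K)$ is b.l.s.d.,*
2. *$K$ is $q$-uniformly convex for some finite $q$,*
3. *there are no $b\in\partial K$ and unit vector $e$ such that $s\mapsto\varphi(b+se)$ vanishes to infinite order at $0$.*

*They hold whenever $\varphi$ is real analytic.*

**Proof:** 1.⇔2. follows from Theorems 2.7 and 3.3 and Lemma 2.2.

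2.⇒3. If such $b$ and $e$ exist, then by (6) the points $b\pm re$ are within $O(r^{q+1})$ of points $x,y\in K$. For small $r$ we get $\|x-y\|\ge r$ and $\delta(x,y)=O(r^{q+1})$, which contradicts 2.

3.⇒2. By compactness, there are an integer $q\geq2$ and $c>0$ such that, for every $x\in K$ and every unit vector $e$, some derivative of order between $0$ and $q$ of $\varphi(x+se)$ at $s=0$ has absolute value at least $c$. By Taylor's formula and the equivalence of norms, $\max_{[x,y]}|\varphi|\ge c'r^q-Cr^{q+1}$ on chords of length $r\le1$. By (1) and (6), $\delta(x,y)\ge c''r^q$ for all sufficiently short chords. The same follows for the other chords, with a smaller constant, by passing to their central parts.

If $\varphi$ is real analytic and 3. fails, then $K$ contains a whole line, which is impossible. □

Finally, we show that on general bodies smoothness of order greater than 3 brings no improvement.

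**Theorem 4.4** *Let $n\ge2$, $2\le q<\infty$, $1<p\le\infty$ and $0<\gamma\le1$. The following statements are equivalent:*

1. *for every $q$-uniformly convex body $K\subset\mathbb R^n$, every quasiconvex $f\in\mathrm{Lip}(p,K)$ has a $\gamma$-Hölder quasiconvex extension to $\mathbb R^n$,*
2. *$\gamma\le\min\{p,3\}/q$.*

*Moreover, for every $q>3$ there is a $q$-uniformly convex body on which the cubic $-x_1x_2-x_1^3$ is quasiconvex but not b.l.s.d.*

**Proof:** 2.⇒1. Let $p'=\min\{p,3\}$. Since $p'/\gamma\ge q$, the body is $(p'/\gamma)$-uniformly convex, and Theorem 4.1 applies with exponent $p'$.

1.⇒2. If $p$ is finite, Theorem 3.3 applied to $B_q$ gives $\gamma\le p/q$. It remains to show that $\gamma\le3/q$.

Let $f(x)=-x_1x_2-x_1^3$. On the set $\{x_1\ge0,\ x_2\ge0\}$ we have $f\le0$, and for $\lambda>0$ the inequality $f\le-\lambda$ means that
$$x_1>0,\qquad x_2\ge\max\{0,\ \lambda/x_1-x_1^2\}.$$
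The function $\lambda/x_1-x_1^2$ is decreasing, and its second derivative $2(\lambda/x_1^3-1)$ is nonnegative wherever the function is nonnegative. Its positive part is therefore convex, and $f$ is quasiconvex on that set.

Let $e_1,e_2$ be the first two coordinate vectors, and let
$$K=(e_1+B_q)\cap(e_2+B_q)\subset\{x_1\ge0,\ x_2\ge0\}.$$
For $0<r<1$, the point $y=re_1+r^qe_2$ is interior to $K$, because
$$(1-r)^q+r^{q^2}<1\qquad\text{and}\qquad r^q+(1-r^q)^q<1 .$$
So $K$ is a convex body. It is $q$-uniformly convex, being the intersection of two such bodies. Since $0\in K$, the point $x=\varepsilon y$ is also interior for $0<\varepsilon<1$, and
$$-\nabla f(x)=(\varepsilon r^q+3\varepsilon^2r^2)e_1+\varepsilon re_2 .$$
Hence
$$\nu_x^T(x-y)\le2r^q+3\varepsilon r^2,$$
whereas $f(x)-f(y)\to r^3+r^{q+1}$ as $\varepsilon\to0$.

If $f_{|K}$ has a $\gamma$-Hölder quasiconvex extension with constant $N$, Lemma 2.2 gives $r^3\le N(2r^q)^\gamma$ for all $r\in(0,1)$. Thus $\gamma\le3/q$. For $q>3$ this excludes $\gamma=1$, so $f_{|K}$ is not b.l.s.d. □

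**Remark.** Taking $q=p>3$, we see that the assumption on the boundary in Theorem 4.1 cannot be dropped for any $p>3$ when $n\ge2$. For such $p$ and an arbitrary body, $p$-uniform convexity remains necessary, and $3$-uniform convexity is sufficient, for all quasiconvex functions in $\mathrm{Lip}(p,K)$ to be b.l.s.d. We do not give an exact description of the bodies with nonsmooth boundary which have this property.

## References

[1] Arrow, K. J. and Enthoven, A. C.: Quasi-concave programming, Econometrica 29 (1961), pp. 779-800.

[2] Balashov, M. V. and Repovš, D.: Uniform convexity and the splitting problem for selections, J. Math. Anal. Appl. 360 (2009), pp. 307-316.

[3] Clarkson, J. A.: Uniformly convex spaces, Trans. Amer. Math. Soc. 40 (1936), pp. 396-414.

[4] De Bernardi, C. A. and Veselý, L.: On extension of uniformly continuous quasiconvex functions, Proc. Amer. Math. Soc. 151 (2023), pp. 1705-1716.

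[5] De Bernardi, C. A. and Veselý, L.: Extendability of quasiconvex functions in finite-dimensional normed spaces, arXiv:2603.05206 (2026). Also listed under the title "Extending quasiconvex functions from uniformly convex sets".

[6] Martínez-Legaz, J. E.: On lower subdifferentiable functions, in "Trends in Mathematical Optimization", Birkhäuser (1988), pp. 197-232.

[7] Martínez-Legaz, J. E. and Romano-Rodríguez, S.: Lower subdifferentiability of quadratic functions, Math. Programming 60 (1993), pp. 93-113. Numbering as in Mathematics Preprint Series No. 88, Universitat de Barcelona (1990).

[8] Plastria, F.: Lower subdifferentiable functions and their minimization by cutting planes, J. Optim. Theory Appl. 46 (1985), pp. 37-53.
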